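# Sharp variance and convex order properties of the reparameterization trick

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Quiroz, Kohn and Sisson (2019) showed that the reparameterization gradient has no larger marginal variances than the score function gradient when the approximation is mean-field Gaussian and the log-joint density is quadratic. We extend this result in two ways. First, we find the optimal constants in the marginal comparison when the log-joint density is only convex or concave along lines, for any Gaussian covariance and any baseline. The ratio of the two variances is at most $\pi/(3\pi-8)$ for a mean, and at most a constant near $0.77$ for a log-scale. Second, we replace the variance by an arbitrary convex loss. If the log-joint density is concave and lies below the baseline, the reparameterization gradient is the smaller one in convex order, jointly for all means and separately for each scale. This holds for every symmetric log-concave base density that is positive on the real line. For Gaussian approximations we also treat targets that are not log-concave.

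## 1 INTRODUCTION

**Background.** Stochastic gradient variational inference (VI) relies on two families of gradient estimators. The score function method (Williams, 1992; Ranganath et al., 2014) uses values of the log-joint density. The reparameterization (RP) trick (Kingma and Welling, 2014; Rezende et al., 2014) uses its derivatives and is usually, but not always, more accurate (Gal, 2016; Mohamed et al., 2020). Proposition 1 of Xu et al. (2019) orders the marginal variances of the two estimators for a quadratic log-joint density and a mean-field Gaussian approximation. That paper treats other models by simulation, and leaves open correlated approximations, non-Gaussian families and other measures of variability.

**General Framework.** We allow correlated and non-Gaussian location-scale families, and we replace the quadratic assumption by conditions on the sign of the curvature. The score function method may use a constant baseline. We compare the estimators by their variances and in the convex order.

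**Contribution.** We prove the following.

- For Gaussian approximations, every log-concave posterior and every baseline, the RP trick removes at least one fifth of the variance of each scale component.
- In the same setting the RP trick can increase the variance of a mean component. The worst possible factor is exactly $\pi/(3\pi-8)\approx2.205$. There is no increase if the curvature varies by a factor of at most two along each line, which includes all quadratics.
- If the log-joint density is concave and lies below the baseline, the RP trick is at least as good under every convex loss, for the whole vector of means and for each scale. This holds at every sample size and beyond the Gaussian family.
- For Gaussian approximations, the convex order for the means and all marginal variance inequalities survive without log-concavity, under an explicit margin condition.

## 2 STOCHASTIC GRADIENT VARIATIONAL INFERENCE

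### 2.1 The variational lower bound

Write $h(\theta)=\log p(y,\theta)$ for the log-joint density of the data $y$ and the parameter $\theta\in\mathbb R^k$. VI selects a density $q(\theta;\lambda)$ by maximizing the evidence lower bound (ELBO)
$$\mathcal L(\lambda)=\mathbb E_q[h(\theta)]+\mathbb H[q(\cdot;\lambda)].$$
The gradient of the entropy $\mathbb H$ is known exactly for the families below, so only the first term is estimated.

### 2.2 Stochastic gradient optimization

Let $\Delta$ be an unbiased single-draw estimator of $\nabla_\lambda\mathbb E_q[h(\theta)]$, and let $\bar\Delta$ be the average of $B$ independent copies. A gradient step with learning rates $\eta$ replaces $\lambda$ by $\lambda+\eta\circ(\bar\Delta+\nabla_\lambda\mathbb H)$. The law of this step is determined by the law of $\Delta$, which is therefore the object we study.

## 3 FRAMEWORK

### 3.1 Structure of the variational approximation

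**Assumption 1.** The approximation is the law of
$$\theta=T(z;\lambda)=\mu+Az,\qquad A=L\,\mathrm{diag}(\sigma_1,\dots,\sigma_k),\qquad \sigma_i=e^{\phi_i},$$
where $L$ is lower triangular with unit diagonal. The $z_i$ are independent with density $p_0=e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even and convex. The vector $\lambda$ consists of $\mu$, $\phi$ and any chosen set of entries of $L$ below the diagonal.

Normal, Laplace and logistic base densities are all allowed. In the *Gaussian case*, $z\sim\mathcal N(0,I)$ and $\Sigma=AA^\top$ can be any positive definite matrix. Taking $L=I$ gives the mean-field family.

A *location block* is either the whole vector $\mu$ or the vector of free entries in one column of $L$. Every component of $\lambda$ belongs to a location block or is one of the $\phi_i$.

### 3.2 Comparing gradient estimators

For symmetric matrices, $C\preceq C'$ means that $C'-C$ is positive semidefinite. For integrable random vectors, the *convex order* $X\le_{\rm cx}X'$ means that
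$$\mathbb E\Psi(X)\le\mathbb E\Psi(X')\quad\text{for every convex function }\Psi.$$
It implies equal means and, when second moments exist, $\mathrm{Cov}(X)\preceq\mathrm{Cov}(X')$. Xu et al. (2019) justify looking only at variances by assuming that the components of $\bar\Delta$ are normal. A convex order comparison needs no such assumption.

### 3.3 Gradient estimators

For a baseline $b\in\mathbb R$, define
$$\Delta^{\rm RP}=\nabla_\lambda h(T(z;\lambda)),\qquad \Delta^{\rm score}=(h(\theta)-b)\nabla_\lambda\log q(\theta;\lambda).$$
The plain score function estimator has $b=0$. Our statements hold at each fixed $\lambda$, so $b$ may depend on $\lambda$ and on the component or block being compared.

**Assumption 2.** The function $h$ is locally Lipschitz, and $h(\theta)$, $\Delta^{\rm RP}$ and $\Delta^{\rm score}$ have finite second moments.

Derivatives are understood almost everywhere. Put $F(z)=b-h(\mu+Az)$ and $s(z)=(V'(z_1),\dots,V'(z_k))^\top$. The chain rule gives
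$$\Delta^{\rm RP}_\mu=-A^{-\top}\nabla F,\qquad \Delta^{\rm score}_\mu=-A^{-\top}Fs,\tag{1}$$
$$\Delta^{\rm RP}_{\phi_i}=-z_i\partial_iF,\qquad \Delta^{\rm score}_{\phi_i}=-(z_iV'(z_i)-1)F,\tag{2}$$
and, for either method,
$$\Delta_{L_{ij}}=\sigma_jz_j\Delta_{\mu_i}\qquad(i>j).\tag{3}$$

### 3.4 Structure of the log-joint density

We use two alternative assumptions. The first places no restriction on the baseline.

**Assumption 3.** The restriction of $h$ to each line is convex or concave. Which of the two holds may depend on the line.

This covers every log-concave posterior and every quadratic, including indefinite ones. The second assumption lets the curvature change sign along a line, but restricts the baseline.

**Assumption 4.** For some $\kappa\ge0$, the function $h(\theta)-\frac\kappa2\|A^{-1}(\theta-\mu)\|^2$ is concave, and $h\le b-2\kappa$.

For $\kappa=b=0$, this says that the posterior is log-concave and $p(y,\theta)\le1$.

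### 3.5 Results

Appendix A contains the proofs. Let
$$K_\mu=\frac{\pi}{3\pi-8},\qquad K_\phi=\frac1{c_*},$$
where $c_*$ is defined by the explicit one-variable condition (A6). We prove that $3/4<K_\phi\le4/5$. Numerically, $K_\phi\approx0.77$.

**Proposition 1 (any baseline).** *Suppose that Assumptions 1–3 hold in the Gaussian case, and let $b\in\mathbb R$.*

*(i) For every location block $I$,*
$$\mathrm{Cov}(\Delta^{\rm RP}_I)\preceq K_\mu\,\mathrm{Cov}(\Delta^{\rm score}_I).$$

*(ii) For every $i$,*
$$\mathbb V(\Delta^{\rm RP}_{\phi_i})\le K_\phi\,\mathbb V(\Delta^{\rm score}_{\phi_i}).$$
*Here Assumption 3 is needed only on lines parallel to the $i$-th column of $L$.*

*(iii) The constant $K_\mu$ cannot be lowered, even for $k=1$ and smooth, strongly concave $h$. The constant $K_\phi$ cannot be lowered under the weaker hypothesis stated in (ii).*

*(iv) If $h$ is $C^2$ and its restriction $f$ to each line satisfies $\sup|f''|\le2\inf|f''|$, then (i) holds with $1$ in place of $K_\mu$.*

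For quadratic $h$, parts (ii) and (iv) contain both inequalities of Proposition 1(iii) of Xu et al. (2019).

**Proposition 2 (any convex loss).** *Suppose that Assumptions 1, 2 and 4 hold. Let $I$ be a location block and let $1\le i\le k$.*

*(i) If $\kappa=0$, then*
$$\Delta^{\rm RP}_I\le_{\rm cx}\Delta^{\rm score}_I\qquad\text{and}\qquad\Delta^{\rm RP}_{\phi_i}\le_{\rm cx}\Delta^{\rm score}_{\phi_i}.$$

*(ii) In the Gaussian case, for any $\kappa\ge0$,*
$$\Delta^{\rm RP}_I\le_{\rm cx}\Delta^{\rm score}_I\qquad\text{and}\qquad\mathbb V(\Delta^{\rm RP}_{\phi_i})\le\mathbb V(\Delta^{\rm score}_{\phi_i}).$$

**Corollary 1.** *In either case of Proposition 2, the following hold for every location block $I$ and every sample size $B$.*

*(i) For every norm and every $p\ge1$, the $p$-th moment of the error of $\bar\Delta^{\rm RP}_I$ is at most that of $\bar\Delta^{\rm score}_I$. The same ordering holds for each ordered eigenvalue of the covariance matrix, and hence for the generalized variance.*

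*(ii) There is a coupling under which $\bar\Delta^{\rm RP}_I=\mathbb E[\bar\Delta^{\rm score}_I\mid\bar\Delta^{\rm RP}_I]$.*

*(iii) If $h$ is concave, then for any fixed learning rates the expected ELBO after one step in block $I$ is at least as large with the RP gradient as with the score function gradient.*

### 3.6 Observations on results

The following examples show why the statements take this form. All are Gaussian with $\mu=0$ and $A=I$. Each survives the addition of $\varepsilon\|z\|^2$ to $F$ for small $\varepsilon>0$, which makes the posterior proper.

*The baseline condition cannot be dropped from Proposition 2.* For $F=|z|-\sqrt{8/\pi}$, the mean component has variance $1$ under the RP trick and $3-8/\pi$ under the score function method.

*A margin proportional to $\kappa$ is needed.* For $F=2+\cos4z$ we have $\kappa=16$ and $F\ge\kappa/16$. The mean component has variance about $8$ under the RP trick and about $4.5$ under the score function method.

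*The scales are not jointly ordered in the convex order.* Take $F=\frac12z_1^2+\frac12z_2^2+\frac45z_1z_2$ and consider $-\Delta_{\phi_1}-9\Delta_{\phi_2}$. Its RP version is $z_1^2+8z_1z_2+9z_2^2$, which is unbounded below. Its score function version is $(z_1^2+9z_2^2-10)F$, which is bounded below.

*No constant compares the full covariance matrices.* Take $F=e^{t(z_1+z_2)/2}$ and consider $\Delta_{\phi_2}-\Delta_{\phi_1}+2t(\Delta_{\mu_1}-\Delta_{\mu_2})$. Its two versions are
$$\tfrac t2(z_1-z_2)F\qquad\text{and}\qquad(z_1+z_2-2t)(z_1-z_2)F.$$
Both have mean zero, and the ratio of their variances is $t^2/8$. Means and scales must therefore be treated separately.

### 3.7 Insights on the reparameterization trick

For smooth $F$ and convex $\Psi$, integration by parts gives, up to boundary terms,
$$\mathbb E\Psi(Fs)-\mathbb E\Psi(\nabla F)\ \ge\ \mathbb E\big[F\,\mathrm{tr}\big(\nabla^2\Psi(\nabla F)\,\nabla^2F\big)\big].$$
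The right side is nonnegative when $F$ is nonnegative and convex. The advantage of the RP trick then comes from the agreement in sign between $F$ and its curvature, and no polynomial approximation is involved. By Corollary 1(ii), the RP gradient of the means is in law a Rao-Blackwellization of the score function gradient.

A tuned baseline makes $F$ change sign and so breaks this mechanism. Proposition 1 measures exactly how much can be gained in this way. The extreme case has all of its curvature at the variational mean.

### 3.8 Related work

The closest result is that of Xu et al. (2019). Their proof bounds the score function variance from below by deleting terms of $h$. Deleting a constant can raise the variance: for $h=(3-\theta^2)/2$ and $q=\mathcal N(0,1)$, it goes from $3/2$ to $15/4$. We do not use that step, and Proposition 1 confirms their inequalities for every constant term.

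Rezende et al. (2014) compare the estimators for a univariate quadratic. Gal (2016, Section 3.1.2) gives sufficient conditions for a variance ordering under a univariate Gaussian, together with a sinusoidal counterexample that we adapted above. Cui et al. (2020) and Cui, Liu and Wang (2022) give sufficient conditions for a pathwise derivative estimator to have smaller variance than the likelihood ratio estimator. We regard the variance consequence of Proposition 2(i) for a single location parameter as belonging to that line of work. Our contributions are the convex order statements and the optimal constants for arbitrary baselines.

Fan et al. (2015) and Domke (2019) bound the RP variance itself under Lipschitz and smoothness conditions. Lam et al. (2025) reduce it further by Rao-Blackwellization, and Oden (2026) studies linear combinations of the two estimators.

Our proofs use integration by parts in the manner of Stein (1981), Gaussian interpolation in the manner of Slepian (1962), and standard facts about the convex order (Strassen, 1965; Shaked and Shanthikumar, 2007).

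## 4 EXAMPLES

Both examples use a $\mathcal N(0,\sigma_0^2I)$ prior with $2\pi\sigma_0^2\ge1$, so the prior density is at most one.

### 4.1 Bayesian multinomial logistic regression

The likelihood is log-concave and at most one. Hence $h$ is concave and nonpositive, and it grows at most quadratically. Proposition 2(i) applies with $b=0$ to normal, Laplace and logistic base densities, for every dataset and every $\lambda$. This includes both logistic models simulated by Xu et al. (2019), where $\sigma_0=5$ and $\sigma_0=40$. In the Gaussian case, Proposition 1 also covers the optimal baseline for each component.

### 4.2 Bayesian regression with Cauchy errors

Let $y_j=x_j^\top\theta+\epsilon_j$ for $j=1,\dots,n$, with independent standard Cauchy errors. The posterior can be multimodal. The second derivative of $-\log(1+r^2)$ is at most $1/4$, so we may take $\kappa=\frac14\sum_jx_j^\top\Sigma x_j$. Also $h\le-n\log\pi$. Proposition 2(ii) therefore applies with $b=0$ whenever
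$$\frac1n\sum_{j=1}^nx_j^\top\Sigma x_j\le2\log\pi .$$
This condition involves neither the responses nor the variational mean.

## 5 CONCLUSION AND FUTURE RESEARCH

The marginal comparison of the two estimators extends well beyond quadratic models. With an arbitrary baseline it holds up to the optimal constants $K_\mu$ and $K_\phi$. With a concave log-joint density below the baseline it holds for every convex loss. We have not determined the best margin in Assumption 4, nor whether $K_\phi$ can be lowered when $h$ is jointly concave. Optimal constants for non-Gaussian base densities also remain open.

## References

Cui, Z., Fu, M. C., Hu, J.-Q., Liu, Y., Peng, Y. and Zhu, L. (2020). On the variance of single-run unbiased stochastic derivative estimators. *INFORMS Journal on Computing*, 32.

Cui, Z., Liu, Y. and Wang, R. (2022). Variance comparison between infinitesimal perturbation analysis and likelihood ratio estimators to stochastic gradient. *Operations Research Letters*, 50:199–204.

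Domke, J. (2019). Provable gradient variance guarantees for black-box variational inference. *NeurIPS*.

Fan, K., Wang, Z., Beck, J., Kwok, J. and Heller, K. (2015). Fast second-order stochastic backpropagation for variational inference. *NeurIPS*.

Gal, Y. (2016). *Uncertainty in Deep Learning*. PhD thesis, University of Cambridge.

Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

Lam, K. H., Bui, T. D., Deligiannidis, G. and Teh, Y. W. (2025). Rao-Blackwellised reparameterisation gradients. arXiv:2506.07687.

Mohamed, S., Rosca, M., Figurnov, M. and Mnih, A. (2020). Monte Carlo gradient estimation in machine learning. *JMLR*, 21.

Oden, K. D. (2026). Malliavin calculus as stochastic backpropagation. arXiv:2602.17013.

Ranganath, R., Gerrish, S. and Blei, D. M. (2014). Black box variational inference. *AISTATS*.

Rezende, D. J., Mohamed, S. and Wierstra, D. (2014). Stochastic backpropagation and approximate inference in deep generative models. *ICML*.

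Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256.

Xu, M., Quiroz, M., Kohn, R. and Sisson, S. A. (2019). Variance reduction properties of the reparameterization trick. *AISTATS*, PMLR 89:2711–2720.

## A PROOFS

In Sections A.1–A.3, $z$ is a scalar standard normal variable with density $\gamma$ and upper tail $\bar\Phi$.

### A.1 Preliminaries

**Reduction to hinge functions.** Put $e_t(z)=(z-t)_+$ and $\check e_r(z)=e_r(-z)$. We consider two symmetric bilinear forms,
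$$Q_\mu(f,\tilde f)=\mathrm{Cov}(zf,z\tilde f)-(3-8/\pi)\,\mathrm{Cov}(f',\tilde f'),$$
$$Q_\phi(f,\tilde f)=\mathbb E[(z^2-1)^2f\tilde f]-c\,\mathbb E[z^2f'\tilde f'],\qquad 1\le c\le\tfrac43.$$
For either form $Q$ we have $Q(1,z)=0$, $Q(1,1)>0$ and $Q(z,z)>0$. Define
$$Q^\circ(f,\tilde f)=Q(f,\tilde f)-\frac{Q(1,f)Q(1,\tilde f)}{Q(1,1)}-\frac{Q(z,f)Q(z,\tilde f)}{Q(z,z)}.$$
Adding an affine function to either argument does not change $Q^\circ$. Moreover, $Q^\circ(f,f)$ is the minimum of $Q(f+\ell,f+\ell)$ over affine $\ell$.

**Lemma A1.** *If $Q^\circ(\check e_r,e_t)\ge0$ whenever $r+t\ge0$, then $Q(f,f)\ge0$ for every convex or concave $f$ for which the second moments in $Q(f,f)$ are finite.*

*Proof.* We may assume that $f$ is convex. Since $e_{-r}-\check e_r$ is affine, the hypothesis gives $Q^\circ(e_{t'},e_t)\ge0$ for all $t',t$. A convex piecewise linear function with finitely many pieces is an affine function plus a nonnegative combination of hinges. For such a function, $Q(f,f)\ge Q^\circ(f,f)\ge0$.

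In general, let $x_n(z)$ be the point of $\{j/n:|j|\le n^2\}$ that lies between $0$ and $z$ and is nearest to $z$. Put $f_n(z)=f(0)+\int_0^zf'_+(x_n(v))\,dv$. This function is convex with finitely many linear pieces. It lies between $f$ and its right tangent at $0$, and $f_n'$ lies between $f'_+(0)$ and $f'$. As $f_n\to f$ and $f_n'\to f'$ almost everywhere, dominated convergence finishes the proof. ∎

**The Mills ratio.** The function
$$M(t)=\frac{\bar\Phi(t)}{\gamma(t)}=\int_0^\infty e^{-tx-x^2/2}\,dx$$
is decreasing and convex, with $M'=tM-1$. Throughout, $u=t^2$. Define
$$g(t)=\frac{M(-t)-M(t)}2=t\sum_{n\ge0}g_nu^n,\qquad Y(t)=M(t)M(-t)=\sum_{n\ge0}Y_nu^n.$$
Both functions are entire. From $g'=1+tg$ and $Y'=2tY-2g$ we obtain
$$g_n=\frac1{(2n+1)!!},\qquad Y_0=\frac\pi2,\qquad Y_{n-1}=nY_n+g_{n-1}.\tag{A1}$$
All $Y_n$ are positive, because $Y(t)=\iint_{x,x'>0}\cosh(t(x-x'))e^{-(x^2+x'^2)/2}\,dx\,dx'$.

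The positive numbers $w_n=Y_n/g_n$ satisfy $w_n=1+\frac{n+1}{2n+3}w_{n+1}$. The fraction increases with $n$, so iteration gives
$$w_n\ge\sum_{j\ge0}\Big(\frac{n+1}{2n+3}\Big)^j=\frac{2n+3}{n+2}.$$
Hence
$$(n+2)Y_n\ge g_{n-1}\qquad(n\ge1).\tag{A2}$$

### A.2 The location constant

**Lemma A2.** *If $f$ is convex or concave and $f'$, $zf$ are square integrable, then $\mathbb V(f')\le K_\mu\mathbb V(zf)$.*

*Proof.* Let $m=1/M$, which is increasing and satisfies $m'=m(m-t)$. Put
$$\alpha(t)=2m(t)-t>0,\qquad\beta(t)=tm(t)+2.$$
For $Q=Q_\mu$, Gaussian integration gives
$$Q(1,1)=1,\quad Q(z,z)=2,\quad Q(1,e_t)=\bar\Phi(t)\alpha(t),\quad Q(z,e_t)=\bar\Phi(t)\beta(t).$$
Reflecting the hinge preserves the third quantity and changes the sign of the fourth. If $r+t\ge0$, the product $\check e_re_t$ vanishes, and $Q(\check e_r,e_t)=(8/\pi-2)\bar\Phi(r)\bar\Phi(t)$. By Lemma A1 it suffices to prove
$$J(r,t):=\frac8\pi-2-\alpha(r)\alpha(t)+\frac12\beta(r)\beta(t)\ge0\qquad(r+t\ge0).$$
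By symmetry we may assume $t\ge|r|$.

*Step 1: the case $r=-t$.* Expanding the products gives
$$Y(t)J(-t,t)=(8/\pi+u)Y-2tg-4-u/2.$$
As a power series in $u$, this has constant term zero. By (A1), the coefficient of $u$ is $(1+8/\pi)(\pi/2-1)-3/2>0$. For $n\ge2$ the coefficient of $u^n$ is $(n+8/\pi)Y_n-g_{n-1}$, which is positive by (A2). So $J(-t,t)\ge0$.

*Step 2: two inequalities.* We claim that, for $t\ge|r|$,
$$\beta'(t)\ge2m(t)\alpha'(t)\qquad\text{and}\qquad m(t)\beta(r)\ge\alpha(r).\tag{A3}$$

Let $X_t$ have the law of $z-t$ given $z>t$. Then $\mathbb EX_t=m-t$ and $\mathbb EX_t^2=1-t(m-t)$, so
$$\beta'-2m\alpha'=m\big[3\,\mathbb EX_t^2-4(\mathbb EX_t)^2\big].$$
For $t\ge0$ the density of $X_t$ is decreasing, so it is a mixture of uniform densities on intervals $[0,\xi]$ (Khinchine's representation). The bracket then equals $\mathbb E\xi^2-(\mathbb E\xi)^2\ge0$. This proves the first inequality.

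For $r\ge0$, the second follows from $m(t)\beta(r)\ge2m(r)\ge\alpha(r)$. For $r=-v<0$, it suffices to show $m(v)\beta(-v)\ge\alpha(-v)$, since $m$ is increasing. After multiplication by $Y(v)$, this reads $v+vY(v)\le4g(v)$.

The function $M(v)^2+2vM(v)$ has derivative $2vM(v)^2\,\mathbb V(X_v)\ge0$ and tends to $2$ at infinity. It is therefore at most $2$, which is Komatu's classical bound. Using $v\le g(v)$ and $Y=M(M+2g)$, we get
$$v+vY\le g\,(1+M^2+2vM)\le3g.$$
This proves (A3).

*Step 3: conclusion.* Since $\beta'(t)>0$ for $t\ge0$, (A3) gives
$$\partial_tJ(r,t)\ge\alpha(r)\Big(\frac{\beta'(t)}{2m(t)}-\alpha'(t)\Big)\ge0\qquad(t\ge|r|).$$
If $r\le0$, then $J(r,t)\ge J(r,-r)\ge0$ by Step 1. By symmetry of $J$, the function $r\mapsto J(r,r)$ is nondecreasing on $[0,\infty)$. So if $r\ge0$, then $J(r,t)\ge J(r,r)\ge J(0,0)=0$. ∎

### A.3 The scale constant

Let $Q=Q_\phi$ and $\nu=10-c$. Then $Q(1,1)=2$, $Q(z,z)=\nu$, and
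$$\begin{aligned}P(t)&:=Q(1,e_t)=(t^2+5)\gamma(t)-2t\bar\Phi(t),\\ N(t)&:=Q(z,e_t)=(t^3+(5-c)t)\gamma(t)+\nu\bar\Phi(t).\end{aligned}\tag{A4}$$
For $r+t\ge0$ we have $Q(\check e_r,e_t)=0$, so
$$Q^\circ(\check e_r,e_t)=J_c(r,t):=\frac{N(r)N(t)}\nu-\frac{P(r)P(t)}2.\tag{A5}$$
Define
$$c_*=\max\big\{c\in[1,\tfrac43]:J_c(-t,t)\ge0\text{ for all }t\ge0\big\}.\tag{A6}$$
The set is closed, and the next proof shows that it is nonempty.

**Lemma A3.** *We have $5/4\le c_*<4/3$. If $f$ is convex or concave and both sides are finite, then*
$$c_*\,\mathbb E[(zf')^2]\le\mathbb E[(z^2-1)^2f^2].$$
*For each larger constant, the inequality fails for some hinge plus an affine function.*

*Proof. Step 1: bounds on $c_*$.* Expanding (A5) gives
$$\frac{J_c(-t,t)}{\gamma(t)^2}=(\nu+2u)Y-2ctg-\frac{(u+5)^2}2-\frac{u(u+5-c)^2}\nu.$$
Take $c=5/4$. By (A1), for $n\ge1$ the first two terms contribute $(35/4+2n)Y_n-g_{n-1}/2$ to the coefficient of $u^n$. This is positive by (A2), so all coefficients with $n\ge4$ are positive.

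From $Y_0=\pi/2$, $Y_1=\pi/2-1$, $Y_2=\pi/4-2/3$ and $Y_3=\pi/12-11/45$, the first four coefficients are
$$1.2444\ldots,\qquad-0.9710\ldots,\qquad-0.00998\ldots,\qquad0.1083\ldots.$$
Using $u(u-1.8)^2\ge0$, the series is therefore at least
$$1.24-0.98u-0.01u^2+0.1u^3\ \ge\ 1.24-1.304u+0.35u^2 .$$
The last quadratic has negative discriminant. Hence $c_*\ge5/4$.

For $c=4/3$ and $t=5/4$, the values $\gamma(t)=0.182649\ldots$ and $\bar\Phi(t)=0.105649\ldots$ give $N(t)N(-t)/\nu<1.597$ and $P(t)P(-t)/2>1.604$. Hence $c_*<4/3$.

If $c_*<c\le4/3$, then $Q^\circ(e_t,e_t)=J_c(-t,t)<0$ for some $t$. This proves the last assertion of the lemma.

From now on let $c=c_*$ and $a=\sqrt{\nu/2}$, so that $a^2\ge13/3$ and $a<2.1$. Differentiating (A4) gives
$$-P'=(t^3+t)\gamma+2\bar\Phi,\qquad P''=(t^2-1)^2\gamma,$$
$$-N'=(t^4+(2-c)t^2+5)\gamma,\qquad N''=t\,(t^4-(2+c)t^2+1+2c)\gamma.$$
The functions $P$, $P'$ and $N$ vanish at $+\infty$. It follows that $P,N>0$ and $P',N'<0$. With $\rho=N/P$, Lemma A1 reduces the claim to
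$$\rho(r)\rho(t)\ge a^2\qquad(t\ge|r|).\tag{A7}$$
For $r=-t$ this holds by (A6).

*Step 2: $\rho$ is nondecreasing on $(-\infty,0]$.* The quartic factor in $N''$ is positive, since its discriminant in $t^2$ is $c^2-4c<0$. So on $(-\infty,0]$ the function $|N'|$ increases and $|P'|$ decreases. Hence $\omega=N'/P'$ increases there. Also
$$\omega(0)=5\gamma(0)<2<\frac{a^2}{5\gamma(0)}=\rho(0).$$
For $t\le0$ we conclude that
$$N(t)=\rho(0)P(0)+\int_t^0\omega\,|P'|\ \ge\ \omega(t)P(t).$$
Thus $\rho'=|P'|(\rho-\omega)/P\ge0$. This proves (A7) for $-t\le r\le0$.

*Step 3: $\rho\ge a$ on $[0,\infty)$.* Let $D=N-aP$. The tangent to $M$ at $1$, together with $M(1)>0.65$, gives $M(t)\ge1-0.35t$ for $t\ge0$. Replacing $c$ by $1.4$ in the formula (A4) for $N$, and $a$ by $2.1$, can only decrease $D$. Therefore
$$\begin{aligned}D/\gamma&\ge t^3-2.1t^2+3.6t-10.5+(8.6+4.2t)(1-0.35t)\\&=t^3-3.57t^2+4.79t-1.9 .\end{aligned}$$
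This cubic is increasing and equals $0.10625$ at $t=3/4$. Hence $D>0$ on $[3/4,\infty)$. Also $D(0)=a(a-5\gamma(0))>0$.

At a critical point $t\in(0,3/4)$ of $D$, we have $2aM=t^4-at^3+(2-c)t^2-at+5$. Substituting this into $D/\gamma=t^3+(5-c)t-a(t^2+5)+2a(a+t)M$ gives
$$D/\gamma=t\big[t^4-(2+c/2)t^2-cat+a^2\big]\ge t\big[\tfrac{13}3-1.5-2.1\big]>0.$$
So $D>0$ on all of $[0,\infty)$. This proves (A7) for $r\ge0$. ∎

### A.4 Proof of Proposition 1

To prove (i), fix a nonzero vector $v$. By (1) and (3),
$$v^\top\Delta^{\rm RP}_I=\zeta\,\partial_eF,\qquad v^\top\Delta_I^{\rm score}=\zeta\,(e^\top z)F$$
for a fixed unit vector $e$. For the block $\mu$, the factor $\zeta$ is constant. For column $j$ of $L$, it is a multiple of $z_j$, and $e_j=0$ because $A^{-1}$ is lower triangular.

Condition on the component of $z$ orthogonal to $e$, which fixes $\zeta$. The two conditional means agree by Gaussian integration by parts. Lemma A2 compares the conditional variances. Since $K_\mu\ge1$, the law of total variance gives (i).

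To prove (ii), condition on all coordinates of $z$ except $z_i$. Then $\theta$ moves on a line parallel to the $i$-th column of $L$. By (2) and Lemma A3,
$$\mathbb E[(\Delta^{\rm RP}_{\phi_i})^2]\le K_\phi\,\mathbb E[(\Delta^{\rm score}_{\phi_i})^2].$$
The two means agree and $K_\phi\le1$, so the same inequality holds for the variances.

To prove (iii), take $\mu=0$ and $A=I$. For $F=|z|-\sqrt{8/\pi}$ we have $\mathbb V(F')=1$ and $\mathbb V(zF)=3-8/\pi$. Replacing $|z|$ by $\sqrt{z^2+\varepsilon}+\varepsilon z^2$ gives smooth, strongly convex functions whose variance ratios tend to $K_\mu$.

For $K_\phi$, let $c>c_*$ and take the function $f$ for which Lemma A3 fails with constant $c$. Put
$$F(z_1,z_2)=\chi(z_2)f(z_1)+\varepsilon\|z\|^2,$$
where $\chi\ge0$ is a nonzero Lipschitz function with compact support. Then $F$ is convex in $z_1$, and $e^{-F}$ is integrable for $\varepsilon>0$.

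At $\varepsilon=0$, each estimator for $\phi_1$ has the form $\chi(z_2)X$, where $X$ is the corresponding univariate estimator. Its variance is
$$\mathbb E\chi^2\,\big(\mathbb EX^2-\tau(\mathbb EX)^2\big),\qquad\tau=\frac{(\mathbb E\chi)^2}{\mathbb E\chi^2}\le\Pr(\chi\ne0).$$
If the support of $\chi$ is short enough and $\varepsilon$ is then chosen small enough, the variance ratio exceeds $1/c$.

To prove (iv), the conditioning used for (i) reduces the claim to $\mathbb V(f')\le\mathbb V(zf)$ in one dimension. This is trivial for affine $f$. Otherwise, multiply $f$ by a constant so that $1\le f''\le2$, and put $x=\mathbb Ef''$. The Gaussian Poincaré inequality gives
$$\mathbb V(f')\le\mathbb E[(f'')^2]\le3x-2.$$
The polynomial $z^3-3z$ has mean zero and variance $6$. By the Cauchy–Schwarz inequality and integration by parts,
$$\mathbb V(zf)\ge\tfrac16\big(\mathbb E[(z^4-3z^2)f]\big)^2=\tfrac16\big(\mathbb E[(z^2+2)f'']\big)^2\ge\tfrac16(2x+1)^2.$$
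Finally, $(2x+1)^2-6(3x-2)=4x^2-14x+13>0$. ∎

### A.5 Convex order for locations

It suffices to test the convex order on smooth convex functions with bounded gradient. Indeed, every convex function is an increasing limit of finite maxima of affine functions, and mollification approximates each such maximum uniformly. In this section $z$ is a vector as in Assumption 1, of any dimension, with density $p$.

**Lemma A4.** *Let $G$ be convex, and let $\Psi$ be smooth and convex with bounded gradient. Let $W\ge0$ be locally Lipschitz, with $W$ and $Ws-\nabla W$ integrable. Then*
$$\mathbb E\big[\nabla\Psi(\nabla G)^\top(Ws-\nabla W)\big]\ge0.\tag{A8}$$
*Consequently, if $\nabla G$ is integrable, then $\nabla G\le_{\rm cx}\nabla G+Ws-\nabla W$.*

*Proof.* First let $G$ be smooth and put $U=\nabla\Psi(\nabla G)$. This field is bounded. Its divergence is the trace of a product of two positive semidefinite matrices, so $\mathrm{div}\,U\ge0$.

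Take smooth compactly supported cutoffs $0\le\chi_n\le1$ with $\chi_n\to1$ and $\|\nabla\chi_n\|_\infty\to0$. Since $(Ws-\nabla W)p=-\nabla(Wp)$,
$$\mathbb E[\chi_nU^\top(Ws-\nabla W)]=\mathbb E[W(\chi_n\,\mathrm{div}\,U+U^\top\nabla\chi_n)]\ge-\|U\|_\infty\|\nabla\chi_n\|_\infty\mathbb EW.$$
Letting $n\to\infty$ gives (A8).

For general $G$, its mollifications are convex and their gradients converge to $\nabla G$ almost everywhere. So (A8) follows by dominated convergence. The last assertion follows from $\Psi(x+w)\ge\Psi(x)+\nabla\Psi(x)^\top w$. ∎

**Lemma A5.** *Let $z$ be standard normal. Suppose that $F\ge2\kappa\ge0$, that $G=F+\frac\kappa2\|z\|^2$ is convex, and that $F$, $\nabla F$ and $Fz$ are integrable. Then $\nabla F\le_{\rm cx}Fz$.*

*Proof.* We show that
$$\nabla F=\nabla G-\kappa z\ \le_{\rm cx}\ \nabla G+\kappa z\ \le_{\rm cx}\ Fz.$$
The second relation is Lemma A4 for the convex function $G+\frac\kappa2\|z\|^2$ and the weight $W=F-2\kappa$.

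For the first, let $z'$ be an independent copy of $z$. For $0\le\omega\le\pi$, put
$$z_\omega=z\cos\omega+z'\sin\omega,\qquad\xi=z\sin\omega-z'\cos\omega.$$
These are independent standard normal vectors, and $z=z_\omega\cos\omega+\xi\sin\omega$. For $\Psi$ as in Lemma A4,
$$\frac{d}{d\omega}\mathbb E\Psi(\nabla G(z)+\kappa z_\omega)=-\kappa\,\mathbb E\big[\nabla\Psi\big(\nabla G(z_\omega\cos\omega+\xi\sin\omega)+\kappa z_\omega\big)^\top\xi\big].$$
For $0<\omega<\pi$ and fixed $z_\omega$, the argument of $\nabla\Psi$ is the gradient of a convex function of $\xi$. By (A8) with $W=1$, the derivative is nonpositive. Comparing $\omega=0$ with $\omega=\pi$ proves the first relation. ∎

### A.6 Comparisons for scales

**Lemma A6.** *Let the scalar $z$ have density $p_0$ as in Assumption 1, and let $f\ge0$ be convex. Put $R=zf'(z)$ and $S=(zV'(z)-1)f(z)$. If $f$, $R$ and $S$ are integrable, then $R\le_{\rm cx}S$.*

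*Proof.* For scalar variables, it suffices to show that the means agree and that $\mathbb E(R-x)_+\le\mathbb E(S-x)_+$ for all real $x$ (Shaked and Shanthikumar, 2007, Theorem 3.A.1).

We have $(zfp_0)'=(R-S)p_0$, so $zfp_0$ has finite limits at $\pm\infty$. These limits are zero because $fp_0$ is integrable. Hence $\mathbb ER=\mathbb ES$ and, for $t\ge0$,
$$\mathbb E[(S-R)\mathbf 1_{\{\pm z>t\}}]=tf(\pm t)p_0(t)\ge0.\tag{A9}$$

*The case $x\ge0$.* Since $f'$ is nondecreasing, the event $E=\{R>x\}$ is, up to a null set, a union of at most two disjoint half-lines of the kind in (A9). Therefore
$$\mathbb E(R-x)_+=\mathbb E[(R-x)\mathbf 1_E]\le\mathbb E[(S-x)\mathbf 1_E]\le\mathbb E(S-x)_+.$$

*The case $x=-c<0$.* As the means agree, we must show
$$\mathbb E(-R-c)_+\le\mathbb E(-S-c)_+.$$
Convexity gives $-R\le f(0)-f(z)\le f(0)$, so we may assume $c<f(0)$. Rescale $f$ and $c$ so that $f(0)=1$, and put $\delta=1-c\in(0,1)$. After a reflection we may also assume that $f$ is nonincreasing on $(-\infty,0]$. Then $R\ge0$ for $z<0$.

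Let $a>0$ maximize $z^\delta p_0(z)$ on $(0,\infty)$. Then $\delta/a$ is a subgradient of $V$ at $a$. This has two consequences:
$$zp_0(z)\le zp_0(a)e^{\delta-\delta z/a}\le\frac{ap_0(a)}\delta\quad(z>0),\qquad zV'(z)\le\frac{\delta z}a\quad(0<z<a).\tag{A10}$$
We show that $\delta ap_0(a)$ lies between the two expectations.

On $(0,\infty)$ the function $(-f')_+$ is nonincreasing, and its integral is at most $f(0)=1$. So, almost everywhere,
$$(-f'(z))_+=\int t^{-1}\mathbf 1_{\{z<t\}}\,\Pi(dt)$$
for a measure $\Pi$ on $(0,\infty)$ of mass at most one. The convex function $(\cdot-c)_+$ vanishes at zero. Jensen's inequality and the first bound in (A10) therefore give
$$\mathbb E(-R-c)_+\le\sup_{t>0}\int_{ct}^t\Big(\frac zt-c\Big)p_0(z)\,dz\le\frac{ap_0(a)}\delta\int_c^1\Big(1-\frac cv\Big)dv\le\delta ap_0(a).$$

For the other side, restrict to $|z|<a$. Use $f(z)+f(-z)\ge2$, the second bound in (A10), and the fact that $p_0$ is nonincreasing on $[0,a]$:
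$$\begin{aligned}\mathbb E(-S-c)_+&\ge\int_0^a\big[(1-zV'(z))(f(z)+f(-z))-2c\big]p_0(z)\,dz\\&\ge2\delta\int_0^a\Big(1-\frac za\Big)p_0(z)\,dz\ \ge\ \delta ap_0(a).\end{aligned}$$
This completes the proof. ∎

**Lemma A7.** *Let $z$ be a scalar standard normal variable. Suppose that $f\ge2\kappa\ge0$, that $f+\kappa z^2/2$ is convex, and that $zf'$ and $(1+z^2)f$ are square integrable. Then $\mathbb E[(zf')^2]\le\mathbb E[(z^2-1)^2f^2]$.*

*Proof.* As measures, $f\,df'\ge-\kappa f\,dz\ge-\frac12f^2dz$. Integrate this against $\chi_nz^2\gamma$, with cutoffs as in Lemma A4. Integrating by parts and letting $n\to\infty$ gives
$$\mathbb E[(zf')^2]\le\mathbb E[(z^3-2z)ff']+\tfrac12\mathbb E[z^2f^2].$$
The moment assumptions justify the limit. A second integration by parts shows that the right side equals $\frac12\mathbb E[(z^4-4z^2+2)f^2]$. Finally,
$$(z^2-1)^2-\tfrac12(z^4-4z^2+2)=\tfrac12z^4\ge0.\qquad∎$$

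### A.7 Proofs of Proposition 2 and Corollary 1

Assumption 4 says that $F\ge2\kappa$ and that $F+\frac\kappa2\|z\|^2$ is convex. Both properties persist when some coordinates are fixed. The convex order is preserved by linear maps and by averaging over a conditioning variable.

If $\kappa=0$, Lemma A4 with $G=W=F$ gives $\nabla F\le_{\rm cx}Fs$. In the Gaussian case, Lemma A5 gives the same relation for every $\kappa$. By (1), this settles the block $\mu$.

For column $j$ of $L$, condition on $z_1,\dots,z_j$. By (1), (3) and the triangular form of $A^{-1}$, the two estimators are the images of $(\partial_lF)_{l>j}$ and $(Fs_l)_{l>j}$ under one fixed linear map. The same lemmas apply in the remaining coordinates.

For $\phi_i$, condition on all coordinates except $z_i$ and use (2). Lemma A6 gives the claim in part (i). Lemma A7, together with equality of the means, gives the claim in part (ii). This proves Proposition 2. ∎

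For Corollary 1, replacing the independent summands one at a time gives $\bar\Delta^{\rm RP}_I\le_{\rm cx}\bar\Delta^{\rm score}_I$. Part (i) follows by taking $\Psi$ to be a power of a norm of the error, or the square of a linear functional of the error.

Part (ii) is the theorem of Strassen (1965): integrable random vectors satisfy $X\le_{\rm cx}X'$ exactly when they admit a coupling with $\mathbb E[X'\mid X]=X$.

For (iii), the entropy does not depend on a location block, and $T(z;\lambda)$ is affine in that block. So for each fixed $z$, the value of $b-h(T(z;\lambda))$ after the step is a nonnegative convex function of $\bar\Delta_I$. Apply the convex order to this function and integrate over $z$. ∎
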